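\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Minimal Time to Steer Several States\\ of a Large Generic Quantum System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state-to-state control time of a single-input bilinear quantum system of dimension $d$ has recently been estimated through a minimum spanning tree (MST) and an independent Gaussian surrogate. We study the worst-case time $\tau_m$ needed to steer $m$ orthonormal states exactly with one common unbounded control. We prove two lower bounds, valid for every control Hamiltonian, and show that a generic control Hamiltonian, with Haar-distributed eigenbasis, attains each of them in its own regime. Let $v_d$ be the variance of the drift spectrum. For eigenvalues $k^a$, $a>0$, and $m$ up to a small power of $d$, $\tau_m$ has order $\sqrt{m/v_d}$ with probability tending to one. For eigenvalues $(\ln k)^a$ and $m=o(\ln d)$, we obtain the exact asymptotics $\sqrt{v_d}\,\tau_m=\pi\sqrt{1-(m+1)^{-2}}+o(1)$ in probability. In this second regime the Gaussian surrogate overestimates $\tau_m$ by an unbounded factor as $m\to\infty$.
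\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{oes} it take longer to move several quantum states than to move one? A pulse that processes a qubit or a small register has to transport a whole subspace, relative phases included. For a $d$-level system, this is a minimum-time problem on the manifold of orthonormal $m$-frames. Its worst-case value $\tau_m$ interpolates between the state-to-state time $\tau_1$ and the gate synthesis time $\tau_d$.

Exact minimal times are known for small or very symmetric systems, such as coupled spins \cite{KBG,KGB}, three-level systems \cite{BCG} and fully connected networks \cite{Jameson}. For general systems with unbounded controls, there are Riemannian estimates \cite{AC} and bounds obtained by routing along the coupling graph \cite{Lee,Flux}. In particular, when the control Hamiltonian has rationally independent eigenvalues, $\tau_1\le\frac\pi2M_d$, where $M_d$ is the weight of an MST, and $\tau_d$ is at most of order $d^2$ times the largest edge weight of that tree \cite[Props.~5 and~6]{Flux}.

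Chambrion and Mendico evaluated the first of these bounds for a Haar-distributed control eigenbasis. Under a Lyapunov condition, they placed $\sqrt{v_d}\,\tau_1$ between $2-o(1)$ and $O(d^{3/2})$ in probability, where $v_d$ is the spectral variance of the drift \cite[Th.~2]{Random}. In \cite{Critical} they compared the Haar model with an independent Gaussian surrogate and predicted $M_d\sqrt{\ln d}\to10/3$ for the eigenvalues $k^{3/2}$. Vecer \cite{Vecer} has since proved this prediction, so the asymptotics of the MST bound are settled. For $1<m<d$, the only estimates that we know for this model follow from $\tau_1\le\tau_m\le\tau_d$, and they do not show how $\tau_m$ depends on $m$.

\emph{Contributions.} (i) We prove two lower bounds on $\tau_m$ that hold for every control Hamiltonian (Section~\ref{SEC_lower}). (ii) For Haar-generic systems with bounded spectral kurtosis, with $m$ and the normalised spectral radius at most a small power of $d$, we construct exact transfers (Sections~\ref{SEC_effective} and~\ref{SEC_protocol}). They match one lower bound in order for polynomial spectra. They match the other, with its constant, for logarithmic spectra and $m=o(\ln d)$. (iii) In the latter regime we find the limiting time of every task that involves few control eigenstates, and we show that the agreement between the Haar model and its surrogate does not extend from $M_d$ to $\tau_m$.

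Several ingredients are borrowed. The function $\sqrt{\theta(2\pi-\theta)}$ below is the travel time of the classical brachistochrone through a homogeneous ball, and it also occurs in \cite{KGB,BCG} and in isoholonomic problems \cite{Montgomery}. Our counting argument is Maurey's empirical method \cite{Pisier} in the form of a random product formula \cite{Campbell}; see \cite{LM} for related information bounds. We also use Hamiltonian simulation by positive multipliers, as in \cite{WJB}, Gaussian rounding \cite{Haagerup}, and results on numerical ranges \cite{GauWu,Mirman,ChoiLi}.

\section{Problem Formulation}\label{SEC_problem}

Let $A^{(d)}=\iu\diag(\lambda_1,\dots,\lambda_d)$, with real $\lambda_k$ that are not all equal. Let $B^{(d)}=PDP^\dagger\in\mathfrak u(d)$, with $D$ diagonal and $P$ unitary. An \emph{$m$-frame} is a matrix $\Psi\in\C^{d\times m}$ with $\Psi^\dagger\Psi=I$. In the eigenbasis of $B^{(d)}$, frames evolve by
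\begin{equation}\label{EQ_system}
\dot\Psi=\big(P^\dagger A^{(d)}P+u(t)D\big)\Psi,
\end{equation}
where $u$ is real, piecewise continuous and unconstrained. Let $\tau(\Psi_0,\Psi_1)$ be the infimum of the times in which $\Psi_0$ can be steered exactly to $\Psi_1$, and let $\tau_m$ be its supremum over pairs of $m$-frames. Thus $\tau_1$ is the time $\tau_{SS}^{(d)}$ of \cite{Critical}. The system is \emph{generic} if $P$ is Haar-distributed and the spectrum of $D$ is rationally independent. This covers the isotropic ensembles of \cite{Critical}. Both $m$ and the $\lambda_k$ may depend on $d$.

\emph{Spectral parameters.} Let $\bar\lambda$ and $v_d$ be the mean and the variance of $\lambda_1,\dots,\lambda_d$, and set
\[
\mu_k=\frac{\lambda_k-\bar\lambda}{\sqrt{v_d}},\qquad K=\max_k|\mu_k|,\qquad\kappa=\frac1d\sum_k\mu_k^4 .
\]
Then $K,\kappa\ge1$. The \emph{trimmed radius} $w$ is the $\lceil d^{3/4}\rceil$-th largest of the $|\mu_k|$. For $0\le\theta\le\pi$, put
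\[
\cT(\theta)=\sqrt{\theta(2\pi-\theta)},\qquad\theta_m=\frac{\pi m}{m+1},
\]
\[
T_m=\cT(\theta_m)=\pi\sqrt{1-(m+1)^{-2}} .
\]

\begin{theorem}[Arbitrary control Hamiltonian]\label{THE_lower}
There is a universal $c>0$ such that, for every $B^{(d)}$ and $1\le m\le d$,
\begin{align}
\sqrt{v_d}\,\tau_m&\ge T_m-7\,(m^2\kappa/d)^{1/8},\label{EQ_low1}\\
\sqrt{v_d}\,\tau_m&\ge c\sqrt m/K.\label{EQ_low2}
\end{align}
\end{theorem}

The upper bounds involve a small universal constant $c_0\in(0,1/100]$, fixed in Section~\ref{SEC_effective}.

\begin{assumption}\label{ASS}
The system is generic, $\kappa$ is bounded as $d\to\infty$, and $mK\le d^{c_0}$ for large $d$.
\end{assumption}

Below, $C$ denotes constants that depend at most on the bound on $\kappa$, and w.h.p.\ means with probability tending to one.

\begin{theorem}[Generic control Hamiltonian]\label{THE_upper}
Under Assumption~\ref{ASS}, w.h.p.,
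\[
\sqrt{v_d}\,\tau_m\le\min\Big\{C\sqrt m,\ T_m+C\Big(\frac mw\Big)^{1/3}+C\frac mw\Big\}.
\]
Hence $\tau_m\asymp\sqrt{m/v_d}$ w.h.p.\ if $K$ is bounded, whereas $\sqrt{v_d}\,\tau_m-T_m\to0$ in probability if $m/w\to0$.
\end{theorem}

\emph{Individual tasks.} Let $\T$ be the group of diagonal unitary matrices, $\|\cdot\|$ the operator norm, and $\re M=(M+M^\dagger)/2$. Define the angle $\Theta=\Theta(\Psi_0,\Psi_1)\in[0,\pi]$ by
\begin{equation}\label{EQ_angle}
\cos\Theta=\max_{Z\in\T}\lambda_{\min}\big(\re(\Psi_0^\dagger Z\Psi_1)\big).
\end{equation}

\begin{theorem}\label{THE_pairs}
Let Assumption~\ref{ASS} hold, let $m/w\to0$, and fix $\varepsilon>0$. W.h.p., all pairs of $m$-frames satisfy
\[
\sqrt{v_d}\,\tau(\Psi_0,\Psi_1)\le\cT(\Theta)+\varepsilon,
\]
and all pairs supported on a common set of at most $d^{1/3}$ rows satisfy $\sqrt{v_d}\,\tau(\Psi_0,\Psi_1)\ge\cT(\Theta)-\varepsilon$.
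\end{theorem}

For instance, a Hadamard gate on two control eigenstates has $\Theta=\pi/4$, so its normalised time tends to $\sqrt7\pi/4$.

\begin{corollary}\label{COR}
Consider generic systems and fix $a>0$.

(i) If $\lambda_k=k^a$ and $m\le d^{c_0/2}$, then $\tau_m\asymp\sqrt m\,d^{-a}$ w.h.p.

(ii) If $\lambda_k=(\ln k)^a$ and $m=o(\ln d)$, then $a(\ln d)^{a-1}\tau_m-T_m\to0$ in probability.

(iii) If $\lambda_k=\ln k$, $m\to\infty$ and $m=o(\ln d)$, then $\tau_m\to\pi$ in probability. If $P^\dagger A^{(d)}P$ is replaced by its Gaussian surrogate, then w.h.p.\ $\tau_m\ge c\sqrt m/3$, which diverges.
\end{corollary}

Here the surrogate is the skew-Hermitian matrix with zero diagonal and independent $\mathcal{CN}(0,dv_d/(d^2-1))$ entries above it. For $\lambda_k=\ln k$, the two models have the same limiting finite clusters of couplings \cite[Prop.~2]{Critical}.

\begin{IEEEproof}
In (i), $v_d\asymp d^{2a}$ and $K$ is bounded. In (ii), let $k$ be uniform in $\{1,\dots,d\}$. The nonnegative variable $((\ln d)^a-\lambda_k)/(a(\ln d)^{a-1})$ converges in law to a standard exponential. It is at most $\max(1,1/a)\ln(d/k)$, so its moments converge too. Thus $v_d\sim a^2(\ln d)^{2a-2}$ and $\kappa\to9$, and the indices $k\le\lceil d^{3/4}\rceil$ give $w\asymp K\asymp\ln d$. For (iii), the surrogate is a traceless Wigner matrix of norm $(2+o(1))\sqrt{v_d}$ in probability, and \eqref{EQ_low2} applies to it.
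\end{IEEEproof}

\emph{Notation.} From now on, time is measured in units of $v_d^{-1/2}$. We set $H=P^\dagger\diag(\mu_k)P$ and write $H_0$ for its off-diagonal part. Thus $\tr H=0$, $\tr H^2=d$ and $\|H_0\|\le2K$. The Frobenius norm is $\|\cdot\|_F$. We use Haar concentration \cite[Th.~5.17]{Meckes}: if $f$ is real and $L$-Lipschitz on $U(d)$ for $\|\cdot\|_F$, then, with a universal $c_1>0$,
\begin{equation}\label{EQ_conc}
\Prob(|f-\E f|\ge s)\le2\exp(-c_1ds^2/L^2).
\end{equation}

\section{Lower Bounds}\label{SEC_lower}

Integrating the diagonal part of \eqref{EQ_system} gives $\Psi=Z(t)\hat\Psi$, where $Z(t)\in\T$, $Z(0)=I$ and
\begin{equation}\label{EQ_inter}
\dot{\hat\Psi}=\iu Z(t)^\dagger H_0Z(t)\hat\Psi .
\end{equation}

\begin{lemma}\label{LEM_brach}
Let $x$ be a Lipschitz curve on $[0,T]$ in a Euclidean space, joining two unit vectors at angle $\theta$. If $|x|^2+|\dot x|^2\le1+\varepsilon$ a.e., then $T\ge\cT(\theta)-2\sqrt\varepsilon$.
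\end{lemma}

\begin{IEEEproof}
Divide $x$ by $\sqrt{1+\varepsilon}$ and join both ends radially to the unit sphere at speed $\sqrt{1-|x|^2}$. This adds the time $2\arctan\sqrt\varepsilon$, so we may assume $\varepsilon=0$. Let $\rho=|x|$ and $\rho_0=\min\rho$. If $\rho_0=0$ then $T\ge\pi$, and if $\rho_0=1$ then $\theta=0$. Otherwise, let $\omega$ be the speed of $x/\rho$, and put
\[
q=\frac{\rho_0}{\sqrt{1-\rho_0^2}},\qquad f(\rho)=\Big(\frac1{1-\rho^2}-\frac{q^2}{\rho^2}\Big)^{1/2}.
\]
Since $\dot\rho^2+\rho^2\omega^2\le1-\rho^2$, the Cauchy--Schwarz inequality gives $q\omega+f(\rho)|\dot\rho|\le1$ where $\rho<1$. Where $\rho=1$, $\dot x=0$ a.e. The substitution $q\sqrt{1-\rho^2}/\rho=\sin s$ gives
\[
\int_{\rho_0}^1f=\int_0^{\pi/2}\frac{q\cos^2s}{q^2+\sin^2s}\,ds=\frac\pi2\big(\sqrt{1+q^2}-q\big).
\]
Hence $T\ge q\theta+2\int_{\rho_0}^1f=\pi\sqrt{1+q^2}-(\pi-\theta)q$. This is at least $\cT(\theta)$, because $\cT(\theta)^2+(\pi-\theta)^2=\pi^2$.
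\end{IEEEproof}

\begin{lemma}\label{LEM_local}
Let $\Psi_0,\Psi_1$ be supported on a set $J$ of rows. If the Gram matrix of the vectors $e_j,H_0e_j$ $(j\in J)$ has norm at most $1+\varepsilon$, then every transfer from $\Psi_0$ to $\Psi_1$ lasts at least $\cT(\Theta)-2\sqrt\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Consider a transfer of duration $T$. By \eqref{EQ_angle}, some unit $\xi\in\C^m$ satisfies $\re\langle\Psi_0\xi,Z(T)^\dagger\Psi_1\xi\rangle\le\cos\Theta$. Let $x(t)$ be the restriction of $\hat\Psi(t)\xi$ to $J$, viewed as a real vector. Its endpoints are unit vectors at angle at least $\Theta$. With $\psi=\Psi\xi$,
\[
|x|^2+|\dot x|^2=\sum_{j\in J}\big(|\langle e_j,\psi\rangle|^2+|\langle H_0e_j,\psi\rangle|^2\big)\le1+\varepsilon .
\]
Since $\cT$ is increasing, Lemma~\ref{LEM_brach} concludes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{THE_lower}]
\emph{Choice of levels.} Put $s=(m^2\kappa/d)^{1/4}$. If $s>1/4$, \eqref{EQ_low1} is trivial. Otherwise, by Markov's inequality, the set $J_0$ of indices with $(H^2)_{jj}\le1+4s$ has at least $2sd\ge2m$ elements. The numbers $b_{jk}=|H_{jk}|^2+|(H^2)_{jk}|^2$ have total sum at most $2\kappa d$. By averaging, some $J\subset J_0$ of size $m+1$ satisfies
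\[
\sum_{j\ne k\in J}b_{jk}\le\frac{(m+1)m}{|J_0|(|J_0|-1)}\,2\kappa d\le2s^2 .
\]
For $j\ne k$ in $J$, we have $\langle e_j,H_0e_k\rangle=H_{jk}$ and
\[
|\langle H_0e_j,H_0e_k\rangle|^2=|(H^2)_{jk}-(H_{jj}+H_{kk})H_{jk}|^2\le9b_{jk},
\]
because $|H_{jj}|\le\sqrt2$. So the Gram matrix in Lemma~\ref{LEM_local} has diagonal at most $1+4s$ and off-diagonal part of Frobenius norm at most $\sqrt{22}\,s$. We may take $\varepsilon=9s$.

\emph{The slow task.} Relabel $J=\{1,\dots,m+1\}$, and take $\Psi_0=(e_1,\dots,e_m)$ and $\Psi_1=(e_2,\dots,e_{m+1})$. For every $Z\in\T$, $2\re(\Psi_0^\dagger Z\Psi_1)$ is unitarily equivalent to the adjacency matrix of the path with $m$ vertices. Its least eigenvalue is $-2\cos\frac\pi{m+1}$. Thus $\Theta=\theta_m$, and \eqref{EQ_low1} follows.

\emph{Counting reachable frames.} Suppose that every frame is reachable from $\Psi_0=(e_1,\dots,e_m)$ within time $T$. Fix one transfer and extend \eqref{EQ_inter} up to time $T$ by the zero Hamiltonian, that is, by $Z=0$. Cut $[0,T]$ into $N=\lceil80T^2K^2\rceil$ intervals of length $h$. Independently in each interval, draw a uniform time $t$. Then draw independent $z'_j\in\{\pm1\pm\iu\}$ with means $Z_{jj}(t)$, and set $X_i=\diag(z')^\dagger H_0\diag(z')$.

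Each $X_i$ takes at most $4^d$ values, which do not depend on the control, and $\|X_i\|\le4K$. As $H_0$ has zero diagonal, $\E X_i$ is the average Hamiltonian on the $i$-th interval. By second-order expansion, $\E e^{\iu hX_i}$ is within $10h^2K^2$ of the propagator of that interval. Let $U$ be the full propagator of \eqref{EQ_inter} and $U'=e^{\iu hX_N}\cdots e^{\iu hX_1}$. Independence gives $\|U-\E U'\|\le1/8$, so
\[
\E\|(U-U')\Psi_0\|_F^2=2\re\tr\big(\Psi_0^\dagger U^\dagger(U-\E U')\Psi_0\big)\le m/4 .
\]
Rounding the final diagonal factor to eighth roots of unity adds at most $\pi\sqrt m/8$ to the distance.

Thus $8^d4^{Nd}$ Frobenius balls of radius $\sqrt m$, centred at frames, cover all frames. The ball centred at $\Phi$ is $\{\re\tr\Phi^\dagger\Psi\ge m/2\}$, whose invariant measure is at most $2e^{-c_1dm/4}$ by \eqref{EQ_conc}. Hence $m\le C(1+T^2K^2)$ with $C$ universal. Finally, steering $e_1$ to $e_2$ requires $2KT\ge\sqrt2$ by \eqref{EQ_inter}. This proves \eqref{EQ_low2}.
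\end{IEEEproof}

\section{Effective Hamiltonians of the Haar Model}\label{SEC_effective}

Assumption~\ref{ASS} is now in force, $d$ is large and $r=2m$. The Paley--Zygmund inequality gives $w\ge1/2$.

The symbol $\p$ denotes a quantity bounded by a universal power of $mK\ln d$. The power may change from line to line, and from the hypothesis of a lemma to its conclusion. Only finitely many powers occur, and we fix $c_0$ so that each such quantity is at most $d^{1/100}$. We write $M\approx M'$ for $\|M-M'\|\le\p d^{-1/24}$.

For a matrix $E$ with $d$ rows $E_k$, let $\ell(E)=\sqrt d\max_k|E_k|$, so that $\|E\|\le\ell(E)$. The entrywise product $\odot$ preserves positive semidefiniteness and satisfies Schur's inequality
\begin{equation}\label{EQ_Schur}
\|(EF^\dagger)\odot M\|\le\ell(E)\ell(F)\|M\|/d .
\end{equation}

\emph{Relaxation.} The following reduction is standard \cite{KBG,AC,Flux}. Let $\cU_t$ be the set of limits of propagators whose durations have upper limit at most $t$. These sets are compact and $\cU_s\cU_t\subset\cU_{s+t}$. Short strong pulses and Kronecker's theorem give $\T\subset\cU_0$, and so $e^{\iu tH}\in\cU_t$. The convex set
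\[
\cH=\operatorname{conv}\{ZH_0Z^\dagger:Z\in\T\}
\]
contains $0$. By the Lie--Trotter formula, $e^{\iu X}\in\cU_t$ for all $X\in t\cH$. We say that a Hermitian matrix $M$ \emph{has cost $t$} if $M\approx X$ for some $X\in t\cH$. Costs add, and then $e^{\iu M}\approx e^{\iu X}$.

\begin{lemma}\label{LEM_Krener}
Almost surely, if $\cU_t\Psi_0$ contains a neighbourhood of the $m$-frame $\Psi_1$, then the infimal time of an exact transfer from $\Psi_0$ to $\Psi_1$ is at most $t$.
\end{lemma}

\begin{IEEEproof}
We argue as in \cite[Lemma~8]{Flux}. The gaps of $D$ are distinct and all $H_{jk}$ are almost surely nonzero. So the Lie algebra of \eqref{EQ_system} contains $\mathfrak{su}(d)$, which is transitive on $m$-frames since $m<d$. By Krener's theorem \cite[Th.~8.1]{AS}, some nonempty open set of frames can be steered to $\Psi_1$ within time $\delta$ with $|u|\le1$. For small $\delta$, this set lies in the given neighbourhood, so it contains a frame reachable from $\Psi_0$ within time $t+\delta$.
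\end{IEEEproof}

\begin{lemma}[Rounding]\label{LEM_round}
Let $R\succeq0$ and $\varrho=\max_jR_{jj}\le t$. There is $X\in2t\cH$ with
\[
\|X-R\odot H_0\|\le t^{-2}\min\Big\{\max_j\sum_{k\ne j}|R_{jk}|^3|H_{jk}|,\ 2K\varrho^3\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Take a circular complex Gaussian vector with unit variances and off-diagonal covariances $R_{jk}/t$, and let $z_j$ be the phases of its coordinates. Haagerup's identity \cite{Haagerup} reads, for $j\ne k$,
\[
\E z_j\bar z_k=\frac\pi4\,\frac{R_{jk}}t\sum_{q\ge0}a_q\Big|\frac{R_{jk}}t\Big|^{2q},
\]
where $a_0=1$, $a_q\ge0$ and $\sum_qa_q=4/\pi$. Set $X=\frac{4t}\pi\E(zz^\dagger)\odot H_0$. The first bound is the row-sum bound for the terms $q\ge1$. The second follows from \eqref{EQ_Schur}, since each matrix $(R_{jk}|R_{jk}|^{2q})_{j,k}$ is positive semidefinite.
\end{IEEEproof}

\emph{Probabilistic estimates.} Choose $\nu=\lceil d^{3/4}/2\rceil$ of the $\mu_k$ with a common sign $\varsigma$ and modulus at least $w$. Let $\Pi$ project onto the corresponding eigenvectors of $H$, and put $G=\sqrt{d/\nu}\,(\Pi-\frac\nu dI)$, so that $\|G\|_F\le\sqrt d$. Let also $Y=P^\dagger\diag(y)P$ for a deterministic $y\in\C^d$, chosen in Section~\ref{SEC_protocol}, with
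\begin{equation}\label{EQ_Y}
\tr Y=0,\qquad\|Y\|_F^2=d,\qquad\|Y\|\le\p .
\end{equation}
Let $\mathbf 1$ be the all-ones matrix, let $g_j$ be independent $\mathcal{CN}(0,1)$ variables, and put $\chi=\tr H^3/d$, so that $|\chi|\le\sqrt\kappa$.

\begin{lemma}\label{LEM_Haar}
The following hold w.h.p.

(a) All entries of $H$, $H^2-I$, $G$ and $Y$ have modulus at most $\p/\sqrt d$.

(b) For $M\in\{H,G\}$ and every diagonal matrix $\Delta$,
\begin{align*}
\big\|d\,H_0\odot M^{\top}-\tfrac{\tr HM}d\mathbf 1\big\|&\le\p d^{5/6},\\
\big\|d\,H_0\odot(H\Delta H)^{\top}-\chi\tfrac{\tr\Delta}d\mathbf 1\big\|&\le\p d^{5/6}\|\Delta\|.
\end{align*}

(c) For $M\in\{Y,Y^\dagger\}$, $q\le4$ and all indices $j_1,\dots,j_q$,
\[
\Big|\frac1d\sum_k\prod_{i\le q}\big(d|M_{kj_i}|^2\big)-\E\prod_{i\le q}|g_{j_i}|^2\Big|\le\frac\p{\sqrt d}.
\]

(d) For all $\delta\ge d^{-1/8}$, each column of $H_0$ has at most $5\delta^2d$ entries of modulus less than $\delta/\sqrt d$.
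\end{lemma}

\begin{IEEEproof}
Each estimate below fails with probability smaller than any power of $1/d$, which allows union bounds over indices.

\emph{Entries.} The squared moduli of the coordinates of a uniform unit vector are independent exponentials divided by their sum. Bernstein's inequality and polarisation therefore bound the entries of any traceless $M=P^\dagger\diag(\cdot)P$, with deterministic spectrum, by $C\|M\|_F(\ln d)^2/d$. This gives (a), and the same bound for $Y^\dagger Y-I=YY^\dagger-I$.

\emph{Traces.} We claim that, uniformly over diagonal contractions $\Delta_i$,
\begin{align*}
\big|\tr(\Delta_1H\Delta_2M)-\tfrac{\tr HM}{d^2}\tr\Delta_1\tr\Delta_2\big|&\le\p\sqrt d,\\
\big|\tr(\Delta_1H\Delta_2H\Delta_3H)-\tfrac\chi{d^2}\textstyle\prod_i\tr\Delta_i\big|&\le\p\sqrt d .
\end{align*}
Fix the $\Delta_i$ and expand the traces. By (a), the terms with a repeated index contribute at most $\p\sqrt d$ in expectation. By permutation invariance, $\E H_{jk}M_{kj}$ and $\E H_{jk}H_{kl}H_{lj}$ each take a single value on distinct indices, and the choice $\Delta_i=I$ identifies these values to the required accuracy. This proves the claim for the expected traces. Both traces are $6K^2\sqrt d$-Lipschitz in $P$. Apply \eqref{EQ_conc} to their real and imaginary parts with $s=K^2\sqrt d\ln d$. A union bound over a $1/d$-net of the $\Delta_i$, of size $e^{Cd\ln d}$, proves the claim.

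Let $\mathcal E$ be one of the matrices in (b), with $\|\Delta\|\le1$. The claim, together with (a) for the diagonal of $H$, gives $\|\mathcal E\|_{\ell^\infty\to\ell^1}\le\p d^{3/2}$. By (a), the rows and columns of $\mathcal E$ have Euclidean norm at most $\p\sqrt d$. Splitting its coordinates by size, write each unit vector as $x'+x''$, with $\|x'\|_\infty\le d^{-1/3}$ and $\|x''\|_1\le d^{1/3}$. It follows that $\|\mathcal E\|\le\p(d^{3/2-2/3}+2d^{1/2+1/3})$, which is (b).

\emph{Columns.} Let $J$ be a set of four indices and $M\in\{H,Y,Y^\dagger\}$. The law of the block $M_{J^c,J}$ is invariant under left multiplication by $U(d-4)$. So the block can be represented as $\mathcal G(\mathcal G^\dagger\mathcal G)^{-1/2}\Sigma^{1/2}$, where $\Sigma$ is its Gram matrix and $\mathcal G$ has independent $\mathcal{CN}(0,1)$ entries. Both $\Sigma$ and $\mathcal G^\dagger\mathcal G/d$ are within $\p/\sqrt d$ of $I$, and the entries of $\mathcal G$ are at most $\ln d$. Hence $\sqrt d\,M_{J^c,J}$ and $\mathcal G$ agree entrywise up to $\p/\sqrt d$. The four omitted rows are controlled by (a). Now (c) follows from Hoeffding's inequality after truncation. Part (d) follows from the Dvoretzky--Kiefer--Wolfowitz inequality and $\Prob(|g_1|\le2\delta)\le4\delta^2$.
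\end{IEEEproof}

We work on this event from now on. The matrices $E,F\in\C^{d\times r}$ below may depend on $H$ in any way.

\begin{proposition}\label{PRO_cost}
Let $\ell(E)\le a$, with $1\le a\le\p$.

(i) The matrix $\varsigma EE^\dagger$ has cost $4a^2/w$.

(ii) If $\|F\|\le b\le\p$ and $\ell(F)\le\p b$, then $EF^\dagger+FE^\dagger$ has cost $Cab$.
\end{proposition}

\begin{IEEEproof}
(i) Let $\bar\mu=|\tr H\Pi|/\nu\ge w$ and
\[
R=\frac{d^2}{\nu\bar\mu}\,(EE^\dagger)\odot\Pi^{\top}\succeq0 .
\]
Lemma~\ref{LEM_Haar}(a) gives $\Pi_{jj}\le2\nu/d$, hence $R_{jj}\le t:=2a^2/w$. It also gives $|R_{jk}|\le\p/\sqrt\nu$ for $j\ne k$. The rounding error in Lemma~\ref{LEM_round} is therefore at most $\p d^{1/2}\nu^{-3/2}\le\p d^{-5/8}$. Put $\gamma=\tr(HG)/d=\varsigma\bar\mu\sqrt{\nu/d}$. Then
\[
R\odot H_0=|\gamma|^{-1}(EE^\dagger)\odot(d\,H_0\odot G^{\top}).
\]
By Lemma~\ref{LEM_Haar}(b) and \eqref{EQ_Schur}, this differs from $\varsigma EE^\dagger$ by at most $\p d^{1/8-1/6}=\p d^{-1/24}$.

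(ii) By scaling, assume $a=b=1$. Put $\epsilon=1/(4\sqrt\kappa)$. The map $F'\mapsto F-\frac{\epsilon\chi}2EF'^\dagger F'$ is a contraction of the ball $\|F'\|\le2$ into itself. Its fixed point satisfies $\ell(F')\le\p$ and
\begin{equation}\label{EQ_fixed}
EF'^\dagger+F'E^\dagger+\epsilon\chi EF'^\dagger F'E^\dagger=EF^\dagger+FE^\dagger .
\end{equation}
Set $N=d\,(EF'^\dagger)\odot H^{\top}$, so that $\|N\|\le\p$ by \eqref{EQ_Schur}. For $i,i'\le r$, let $\Delta^{ii'}$ be diagonal with entries $d\,\overline{F'_{li}}F'_{li'}$, $l\le d$. Its norm is at most $\p$, its trace is $d(F'^\dagger F')_{ii'}$, and
\begin{equation}\label{EQ_NN}
(NN^\dagger)_{jk}=d\sum_{i,i'}E_{ji}\overline{E_{ki'}}\,(H\Delta^{ii'}H)_{kj}.
\end{equation}

By Lemma~\ref{LEM_Haar}(a) and the first estimate in (b),
\[
\sum_j\big|(H\Delta^{ii'}H)_{jj}-(F'^\dagger F')_{ii'}\big|^2\le\p d^{2/3}.
\]
Hence $(NN^\dagger)_{jj}\le5$ for all but $\p d^{2/3}$ indices $j$. Replace the exceptional rows of $E$ by zero, keeping $F'$. This changes $E$ by at most $\p d^{-1/6}$ in norm, so \eqref{EQ_fixed} persists with $\approx$ in place of equality. It sets the same rows of $N$ to zero and leaves the others unchanged.

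Now $R=\epsilon^{-1}(I+\epsilon N)(I+\epsilon N)^\dagger$ has diagonal at most $t:=16/\epsilon$, and
\begin{equation}\label{EQ_R}
R\odot H_0=(N+N^\dagger+\epsilon NN^\dagger)\odot H_0 .
\end{equation}
By Lemma~\ref{LEM_Haar}(b), \eqref{EQ_Schur} and \eqref{EQ_NN},
\[
N\odot H_0\approx EF'^\dagger,\qquad(NN^\dagger)\odot H_0\approx\chi EF'^\dagger F'E^\dagger .
\]
So $R\odot H_0\approx EF^\dagger+FE^\dagger$ by \eqref{EQ_fixed}. Finally, $\sum_k|R_{jk}|^3\le\|R\|^3\le\p$, so the rounding error is at most $\p/\sqrt d$.
\end{IEEEproof}

The next statement removes the residual errors, which need not be spread over many rows.

\begin{proposition}[Exact correction]\label{PRO_exact}
Let $\Psi\approx\Psi_*$ be $r$-frames, and suppose that $E^\dagger\Psi_*=I$ for some $E$ with $\ell(E)\le\p$. Then $\Psi_*\in\cU_{1/K}\Psi$.
\end{proposition}

\begin{IEEEproof}
\emph{Generators.} Put $a=\ell(E)\ge1$ and $\eta=1/(8a\sqrt r)$. We claim that, for every $F$ with $\|F\|_F\le1$, some $X\in\p\cH$ satisfies
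\begin{equation}\label{EQ_crude}
\|X-EF^\dagger-FE^\dagger\|\le\eta .
\end{equation}
Let $\delta=\eta/(15a)$. Put $N_{jk}=(EF^\dagger)_{jk}/(H_0)_{jk}$ if $|(H_0)_{jk}|\ge\delta/\sqrt d$, and $N_{jk}=0$ otherwise. The rows of $N$ have norm at most $a/\delta$. Lemma~\ref{LEM_Haar}(d) gives $\|N\odot H_0-EF^\dagger\|_F\le\sqrt5\,a\delta\le\eta/6$.

Define $R$ from $N$ as above, now with $\epsilon=\eta\delta^2/(6Ka^2)$. By \eqref{EQ_Schur}, the term $\epsilon(NN^\dagger)\odot H_0$ in \eqref{EQ_R} has norm at most $\eta/3$. Moreover $R_{jj}\le2/\epsilon$. With $t=7\sqrt{K/(\eta\epsilon^3)}\le\p$, the second bound of Lemma~\ref{LEM_round} is at most $\eta/3$. This proves \eqref{EQ_crude}.

\emph{Iteration.} Let $W=\Psi_*-\Psi$ and $s=\|W\|$. Both matrices are frames, so $W^\dagger\Psi_*+\Psi_*^\dagger W=W^\dagger W$. For $F=-\iu(W+\frac12EW^\dagger\Psi_*)$ we obtain $\|F\|_F\le2a\sqrt r\,s$ and
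\[
\iu(EF^\dagger+FE^\dagger)\Psi_*=W-\tfrac12EW^\dagger W .
\]
By \eqref{EQ_crude}, some $X\in\p s\cH$ satisfies $\|\iu X\Psi_*-W\|\le s/4+as^2$. As $\|X\|\le\p s$,
\[
\|e^{\iu X}\Psi-\Psi_*\|\le s/4+\p s^2\le s/2 .
\]
Repeat this step with the same $E$ and $\Psi_*$, hence with the same constants. The errors tend to zero, and the times sum to at most $\p d^{-1/24}\le1/K$. Compactness of $\cU_{1/K}$ concludes.
\end{IEEEproof}

\section{The Transfer Protocol}\label{SEC_protocol}

The protocol alternates two operations. Free evolution moves a small part of each state into vectors that are spread over all levels. Proposition~\ref{PRO_cost} then repositions this part, with a phase chosen separately for each state. Set
\[
\Lambda=\min\big\{\sqrt m,\ m/w+\sqrt{m/w}\big\}\ge1/K .
\]

\begin{lemma}[Repositioning]\label{LEM_reset}
For every $r$-frame $\Xi_0$ there is $Z\in\T$ such that $\Xi=Z\Xi_0$, $F_+=Y\Xi$ and $F_-=Y^\dagger\Xi$ satisfy $\ell(F_\pm)\le\p$, $\Xi^\dagger F_\pm\approx0$ and $F_\pm^\dagger F_\pm\approx I$. Moreover, for every $V\in U(r)$, some $Q\in\cU_{C\Lambda}$ satisfies $Q\Xi\approx\Xi$ and $QF_+\approx F_-V$.
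\end{lemma}

\begin{IEEEproof}
\emph{Choice of phases.} Take $Z$ uniform in $\T$. By Hoeffding's inequality and Lemma~\ref{LEM_Haar}(a), $\ell(F_\pm)\le\p$ with probability $1-o(1)$. For any $M$, each entry of $\Xi^\dagger M\Xi$ has second moment at most $2\max_{j,k}|M_{jk}|^2$. Applied to $Y$ and $Y^\dagger Y-I$, this gives the approximate orthonormality with probability $1-o(1)$.

Let $F=M\Xi$ with $M\in\{Y,Y^\dagger\}$, and let $\Omega=\Xi_0\Xi_0^\dagger$. Averaging over the phases gives, for $q\le4$,
\[
\E_Z(d|F_k|^2)^q=\sum_{j_1,\dots,j_q}c(j)\prod_{i\le q}\big(d|M_{kj_i}|^2\big),
\]
where $c(j)$ is the sum of $\prod_i\Omega_{j_ij'_i}$ over the distinct rearrangements $j'$ of $j$. Since $|\Omega_{jj'}|^2\le\Omega_{jj}\Omega_{j'j'}$, we have $\sum_j|c(j)|\le q!\,r^q$. With $g_j$ in place of $\sqrt d\,M_{kj}$, the expectation of the same sum is the $q$-th moment of a Gamma variable of shape $r$. That variable has fourth central moment $3r^2+6r$. By Lemma~\ref{LEM_Haar}(c) and Markov's inequality, we can choose $Z$ so that also
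\begin{equation}\label{EQ_rows}
\frac1d\sum_k\big(d|F_k|^2-r\big)^4\le100r^2\qquad(F=F_\pm).
\end{equation}

\emph{Reflections.} Choose $\Phi\in\C^{d\times r}$ with entries of modulus $d^{-1/2}$ such that $\Phi^\dagger\Phi\approx I$, $\Phi^\dagger\Xi\approx0$ and $\Phi^\dagger F_\pm\approx0$. Independent uniform phases achieve this, by a second moment bound. For $E=(F_\pm-\Phi V)/\sqrt2$ we have $E^\dagger E\approx I$, so $e^{\iu\pi\varsigma EE^\dagger}\approx I-2EE^\dagger$. Up to $\approx$, this matrix fixes $\Xi$ and exchanges $F_\pm$ with $\Phi V$. We obtain $Q$ by exchanging $F_+$ with $\Phi V$, and then $\Phi$ with $F_-$. It remains to show that $\varsigma EE^\dagger$ has cost $C\Lambda$.

\emph{Cost.} Let $2\sqrt r\le a_0\le\p$ and $a_i=2^ia_0$. Let $E^{(0)}$ keep the rows of $E$ with $\sqrt d|E_k|\le a_0$, and let $E^{(i)}$ keep those with $a_{i-1}<\sqrt d|E_k|\le a_i$. Only indices with $a_i\le\p$ occur. Since $d|E_k|^2\le d|(F_\pm)_k|^2+r$, \eqref{EQ_rows} shows that $E^{(i)}$ has at most $Cdr^2a_i^{-8}$ nonzero rows for $i\ge1$. Thus $\|E^{(i)}\|\le Cra_i^{-3}$. With $L^{(i)}=E^{(0)}+\dots+E^{(i-1)}+\frac12E^{(i)}$, we have $\ell(L^{(i)})\le a_i$ and
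\[
EE^\dagger=E^{(0)}E^{(0)\dagger}+\sum_{i\ge1}\big(L^{(i)}E^{(i)\dagger}+E^{(i)}L^{(i)\dagger}\big).
\]
Apply Proposition~\ref{PRO_cost}(ii) to the terms of the sum. Apply either part of it to the first term, noting that $\|E^{(0)}\|\le2$. The resulting cost of $\varsigma EE^\dagger$ is
\[
C\min\{a_0,\ a_0^2/w\}+Cr/a_0^2 .
\]
The choices $a_0^2=4r$ and $a_0^2=4r+\sqrt{rw}$ give the two terms in $\Lambda$.
\end{IEEEproof}

Each state will follow a two-level recursion, of the kind used in amplitude amplification with arbitrary phases \cite{Hoyer}. For $0<\theta<\pi$ and an integer $n\ge2$, define $\alpha\in(0,\frac\pi{2n})$ by
\[
\cos\alpha\,\cos\frac{\pi-\theta}{2n}=\cos\frac\pi{2n}.
\]
Then $\sin^2\alpha\,\cos^2\frac{\pi-\theta}{2n}=\sin\frac\theta{2n}\,\sin\frac{2\pi-\theta}{2n}$, and therefore
\begin{equation}\label{EQ_alpha}
\theta\le2n\alpha\le2n\tan\alpha\le\cT(\theta)/\cos\tfrac\pi{2n}.
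\end{equation}
Put
\[
\mathsf R=\begin{pmatrix}\cos\alpha&\iu\sin\alpha\\ \iu\sin\alpha&\cos\alpha\end{pmatrix},\qquad\mathsf D_\phi=\begin{pmatrix}1&0\\0&e^{2\iu\phi}\end{pmatrix}.
\]

\begin{lemma}\label{LEM_two}
For every $\vartheta\in[-\theta,\theta]$, some product $\mathsf R\mathsf D_{\phi_{2n-1}}\mathsf R\cdots\mathsf D_{\phi_1}\mathsf R$ maps $e_1$ to $e^{\iu\vartheta}e_1$.
\end{lemma}

\begin{IEEEproof}
Let $\mathsf W=(\mathsf D_\phi\mathsf R)^n$ and $\cos\beta=\cos\alpha\cos\phi$. The matrix $e^{-\iu\phi}\mathsf D_\phi\mathsf R\in SU(2)$ has trace $2\cos\beta$, so
\[
\mathsf W_{11}=e^{\iu n\phi}\Big(\cos n\beta-\iu\sin n\beta\,\frac{\cos\alpha\sin\phi}{\sin\beta}\Big).
\]
As $\phi$ increases from $0$ to $\frac{\pi-\theta}{2n}$, $n\beta$ increases to $\pi/2$. Thus $\mathsf W_{11}$ does not vanish, and its argument goes continuously from $0$ to $-\theta/2$. Changing the sign of $\phi$ conjugates $\mathsf W_{11}$. Choose $\phi$ with $\arg\mathsf W_{11}=\vartheta/2$. Some $\mathsf D_{\phi'}$ maps $\mathsf We_1$ to $e^{\iu\vartheta}\overline{\mathsf W}e_1$, and $\mathsf W^{\top}=(\mathsf R\mathsf D_\phi)^n$ maps this vector to $e^{\iu\vartheta}e_1$.
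\end{IEEEproof}

\begin{proposition}\label{PRO_transfer}
There is $n_0$, depending only on the bound on $\kappa$, with the following property. Let $\theta\in[1/\ln d,\pi)$ and the integer $n\in[n_0,n_0+K]$ be deterministic. W.h.p., every pair of $m$-frames with $\Theta(\Psi_0,\Psi_1)\le\theta$ satisfies $\Psi_1\in\cU_T\Psi_0$, where
\[
T=\cT(\theta)+C(n^{-2}+n\Lambda).
\]
\end{proposition}

\begin{IEEEproof}
\emph{Free evolution.} The function $\varphi(t)=\tr e^{\iu tH}/d$ is deterministic, and
\[
|\varphi(t)|^2=d^{-2}\sum_{j,k}\cos\big(t(\mu_j-\mu_k)\big)\le1-t^2+\kappa t^4/3 .
\]
Choose $n_0\ge2$ so that $2\kappa\alpha^2\le1$. At $t^2=\alpha^2(1+2\kappa\alpha^2)$, the right-hand side is at most $1-\alpha^2\le\cos^2\alpha$. So $|\varphi(t)|=\cos\alpha$ for some $t\le\alpha(1+\kappa\alpha^2)$. Define $U\in\cU_t$ and $Y$ by
\[
U=e^{-\iu\arg\varphi(t)}e^{\iu tH}=\cos\alpha\,I+\iu\sin\alpha\,Y .
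\]
By \eqref{EQ_alpha}, $Y$ satisfies \eqref{EQ_Y} and $2nt\le\cT(\theta)+Cn^{-2}$. We use the event of Lemma~\ref{LEM_Haar} for this $Y$.

\emph{Reduction to phases.} Since $\T\subset\cU_0$, we may assume that $\Gamma=\Psi_0^\dagger\Psi_1$ satisfies $\re\Gamma\succeq\cos\theta\,I$. The theorem of Choi and Li \cite{ChoiLi} states that an $m\times m$ contraction with $\re\Gamma\succeq sI$ is the upper left block of a unitary $S\in U(2m)$ with $\re S\succeq sI$. Apply it with $s=\cos\theta$, and let $x_0$ consist of the first $m$ columns of $I_r$. The pairs $(x_0,Sx_0)$ and $(\Psi_0,\Psi_1)$ have the same Gram matrix. So some $r$-frame $\Xi$ satisfies $\Xi x_0=\Psi_0$ and $\Xi Sx_0=\Psi_1$.

It suffices to steer $\Xi$ to $\Xi S$. After a change of basis in $\C^r$, $S=\diag(e^{\iu\vartheta_j})$ with $|\vartheta_j|\le\theta$. After multiplying $\Xi$ by an element of $\T$, which takes no time, Lemma~\ref{LEM_reset} applies to $\Xi$.

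\emph{Alternation.} From the definition of $Y$ and $UU^\dagger\Xi=\Xi$,
\[
U\Xi=\cos\alpha\,\Xi+\iu\sin\alpha\,F_+,\quad UF_-=\iu\sin\alpha\,\Xi+\cos\alpha\,F_+ .
\]
Thus $U$ maps $\Xi x+F_-x'$ to a combination of $\Xi$ and $F_+$, acting by $\mathsf R$ on each pair of coefficients $(x_j,x'_j)$. Lemma~\ref{LEM_reset} with a diagonal $V$ replaces $F_+$ by $F_-$ and applies an arbitrary $\mathsf D_\phi$ to each pair. By Lemma~\ref{LEM_two}, $2n$ factors $U$ separated by $2n-1$ such operations map $\Xi$ to a frame $\approx\Xi S$. The errors only add, because all operations are unitary, and $n\le\p$.

\emph{Correction.} Just before the last factor $U$, the frame is $\approx\Psi_*$, where
\[
\Psi_*=U^\dagger\Xi S=(\cos\alpha\,\Xi-\iu\sin\alpha\,F_-)S .
\]
Since $\Psi_*^\dagger F_-\approx\iu\sin\alpha\,S^\dagger$ and $1/\sin\alpha\le\p$, the matrix $E=F_-(\Psi_*^\dagger F_-)^{-1}$ satisfies $E^\dagger\Psi_*=I$ and $\ell(E)\le\p$. Inserting Proposition~\ref{PRO_exact} at this point removes the error. The total time is at most $2nt+Cn\Lambda+1/K$.
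\end{IEEEproof}

It remains to see that no pair has a larger angle than the shift used for \eqref{EQ_low1}. This is a form of the Poncelet property of numerical ranges \cite{GauWu,Mirman}, and we include a proof.

\begin{lemma}\label{LEM_polygon}
Every pair of $m$-frames has $\Theta\le\theta_m$.
\end{lemma}

\begin{IEEEproof}
It suffices to find, for each $m\times m$ contraction $\Gamma$, a unimodular $\zeta$ with $\re(\zeta\Gamma)\succeq\cos\theta_m\,I$. By compactness, we may assume $\|\Gamma\|<1$. Let $b$ be the Blaschke product of degree $m$ whose zeros are the eigenvalues of $\Gamma$, so that $b(\Gamma)=0$. The equation $zb(z)=1$ has $m+1$ simple roots $\omega_j$, all unimodular. The Herglotz representation of $(1+zb)/(1-zb)$ gives weights $p_j>0$, of sum $1$, with
\[
\frac1{1-zb}=\sum_j\frac{p_j}{1-\bar\omega_jz},\qquad\frac b{1-zb}=\sum_j\frac{p_j\bar\omega_j}{1-\bar\omega_jz}.
\]
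Put $R_j=(I-\bar\omega_j\Gamma)^{-1}$. Evaluation at $\Gamma$ yields $\sum_jp_jR_j=I$ and $\sum_jp_j\bar\omega_jR_j=0$. The matrices
\[
Q_j=p_j(R_j+R_j^\dagger-I)=p_jR_j^\dagger(I-\Gamma^\dagger\Gamma)R_j\succeq0
\]
therefore satisfy $\sum_jQ_j=I$. As $\omega_j(R_j-I)=\Gamma R_j$, they also satisfy $\sum_j\omega_jQ_j=\Gamma$. Some open arc of length $2\pi/(m+1)$ contains no $\omega_j$. Let $\zeta$ rotate its midpoint to $-1$. Then $\re(\zeta\omega_j)\ge\cos\theta_m$ for every $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{THE_upper}]
Apply Proposition~\ref{PRO_transfer} with $\theta=\theta_m$. By Lemmas~\ref{LEM_polygon} and~\ref{LEM_Krener}, $\sqrt{v_d}\,\tau_m\le T_m+C(n^{-2}+n\Lambda)$ w.h.p. The choice $n=n_0$ gives the first bound, and also the second when $m\ge w$. When $m<w$, take $n=n_0+\lfloor(w/m)^{1/6}\rfloor$. The two consequences follow from Theorem~\ref{THE_lower}, since $m^2\kappa/d\to0$.
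\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{THE_pairs}]
Fix large integers $q$ and $n$, and apply Proposition~\ref{PRO_transfer} to the angles $j\theta_m/q$, $1\le j\le q$. By continuity of $\Theta$ and Lemma~\ref{LEM_polygon}, one of them bounds $\Theta(\Psi_0,\cdot)$ near $\Psi_1$ and is at most $\Theta(\Psi_0,\Psi_1)+\pi/q$. Since $\Lambda\to0$ and $\cT$ is uniformly continuous, Lemma~\ref{LEM_Krener} gives the upper bound. By Lemma~\ref{LEM_Haar}(a) and the row-sum bound, the Gram matrix in Lemma~\ref{LEM_local} has norm at most $1+\p d^{-1/6}$ whenever $|J|\le d^{1/3}$. This gives the lower bound.
\end{IEEEproof}

\section{Conclusion}

For the spectrum $k^{3/2}$ of \cite{Critical} and $m\le d^{c_0/2}$, a generic system steers $m$ states in a time of order $\sqrt m\,d^{-3/2}$. The MST bound is of order $(\ln d)^{-1/2}$ already for one state. No choice of control Hamiltonian improves the new order. For logarithmic spectra and $m=o(\ln d)$, the normalised time is asymptotic to $\pi\sqrt{1-(m+1)^{-2}}$, no control Hamiltonian improves this constant, and the shift $e_j\mapsto e_{j+1}$ is an asymptotically slowest task. After normalisation, the two families have the same limiting finite clusters of couplings, so these clusters do not determine the order of $\tau_m$.

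The results rely on unbounded controls, and $c_0$ has not been optimised. We have not determined a limiting constant for polynomial spectra, or the order of $\tau_m$ when $K\to\infty$ and $m\gg w$. For $\lambda_k=\ln k$, our bounds show that $\tau_m$ stays bounded for $m=O(\ln d)$ and diverges for $m\gg(\ln d)^2$. Locating the transition between these two scales remains open.

\begin{thebibliography}{99}
\bibitem{KBG} N.~Khaneja, R.~Brockett, and S.~J. Glaser, ``Time optimal control in spin systems,'' \emph{Phys. Rev. A}, vol.~63, 032308, 2001.
\bibitem{KGB} N.~Khaneja, S.~J. Glaser, and R.~Brockett, ``Sub-Riemannian geometry and time optimal control of three spin systems: Quantum gates and coherence transfer,'' \emph{Phys. Rev. A}, vol.~65, 032301, 2002.
\bibitem{BCG} U.~Boscain, T.~Chambrion, and J.-P. Gauthier, ``On the $K+P$ problem for a three-level quantum system: Optimality implies resonance,'' \emph{J. Dyn. Control Syst.}, vol.~8, 2002.
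\bibitem{Jameson} C.~Jameson, B.~Basyildiz, D.~Moore, K.~Clark, and Z.~Gong, ``Time optimal quantum state transfer in a fully-connected quantum computer,'' arXiv:2303.04804, 2023.
\bibitem{AC} A.~Agrachev and T.~Chambrion, ``An estimation of the controllability time for single-input systems on compact Lie groups,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~12, 2006.
\bibitem{Lee} J.~Lee, C.~Arenz, D.~Burgarth, and H.~Rabitz, ``An upper bound on the time required to implement unitary operations,'' arXiv:1905.11482, 2019.
\bibitem{Flux} T.~Chambrion, ``Flux-based time bounds for harmonically degenerate quantum systems,'' arXiv:2610.26205, 2026.
\bibitem{Random} T.~Chambrion and C.~Mendico, ``Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth,'' arXiv:2611.12502, 2026.
\bibitem{Critical} T.~Chambrion and C.~Mendico, ``Minimal control time of large generic quantum systems at critical spectral growth: A minimum-spanning-tree analysis,'' arXiv:2611.14091, 2026.
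\bibitem{Vecer} J.~Vecer, ``Frieze's $\zeta(3)$ and the Avram--Bertsimas constant under Haar conjugation,'' arXiv:2611.31583, 2026.
\bibitem{Montgomery} R.~Montgomery, ``Isoholonomic problems and some applications,'' \emph{Commun. Math. Phys.}, vol.~128, 1990.
\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Campbell} E.~Campbell, ``Random compiler for fast Hamiltonian simulation,'' \emph{Phys. Rev. Lett.}, vol.~123, 070503, 2019.
\bibitem{LM} S.~Lloyd and S.~Montangero, ``Information theoretical analysis of quantum optimal control,'' \emph{Phys. Rev. Lett.}, vol.~113, 010502, 2014.
\bibitem{WJB} P.~Wocjan, D.~Janzing, and T.~Beth, ``Simulating arbitrary pair-interactions by a given Hamiltonian: Graph-theoretical bounds on the time complexity,'' \emph{Quantum Inf. Comput.}, vol.~2, 2002.
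\bibitem{Haagerup} U.~Haagerup, ``A new upper bound for the complex Grothendieck constant,'' \emph{Israel J. Math.}, vol.~60, 1987.
\bibitem{GauWu} H.-L. Gau and P.~Y. Wu, ``Numerical range of $S(\phi)$,'' \emph{Linear Multilinear Algebra}, vol.~45, 1998.
\bibitem{Mirman} B.~Mirman, ``Numerical ranges and Poncelet curves,'' \emph{Linear Algebra Appl.}, vol.~281, 1998.
\bibitem{ChoiLi} M.-D. Choi and C.-K. Li, ``Constrained unitary dilations and numerical ranges,'' \emph{J. Operator Theory}, vol.~46, pp.~435--447, 2001.
\bibitem{Meckes} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{Hoyer} P.~H{\o}yer, ``Arbitrary phases in quantum amplitude amplification,'' \emph{Phys. Rev. A}, vol.~62, 052304, 2000.
\end{thebibliography}

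\end{document}
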